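# Two Paths per Pair in Virtual Private Network Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In virtual private network design, the path of every sender-receiver pair is fixed before the traffic is known. This can cost Θ(log *n*) times as much as dynamic routing, in which any path may be used once the traffic is revealed. We ask how much of this gap remains when each pair has a fixed menu of *k* paths and the choice from the menu is made late. For undirected networks with *n* senders and receivers of unit threshold, we prove the following.

- Two paths per pair always suffice to come within a factor $O(\sqrt{\log n}\,(\log\log n)^{12})$ of the cost of dynamic routing.
- With *k* paths the gap can be $\Omega((\log n)^{1/k})$. The gap for two paths is therefore $\sqrt{\log n}$, up to powers of $\log\log n$.
- An integrality gap of *g* for the semidefinite relaxation of uniform sparsest cut yields a gap of $\Omega(g/(k\log g)^2)$ for *k* paths. Combined with the gap instances of a recent preprint, this shows that no constant number of paths improves the exponent 1/2.

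The upper bound is an existence theorem. Choosing from the menus takes polynomial time, but we do not claim a polynomial-time algorithm for designing them.

## Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## General Terms

Design, Theory

## Keywords

Network design, hose model, semi-oblivious routing, power of two choices

## 1. INTRODUCTION

Gupta, Kumar and Roughgarden [14] showed that a virtual private network with one fixed path per pair might as well be a tree, up to a constant factor in cost. We study what a second path is worth. We begin with the two problems to be compared.

**VPN Design with *k* Paths.** The input is a connected undirected graph $G=(V,E)$ with edge costs $c_e\ge 0$, a set $S$ of *senders*, and a set $R$ of *receivers*. Each of these *demands* sits at a vertex, and several may share one. A non-negative traffic matrix $(d_{sr})$ is *valid* if all its row and column sums are at most 1. A solution consists of capacities $x_e\ge0$ and, for each pair $(s,r)$, a *menu* of at most $k$ paths from $s$ to $r$. Every valid matrix must be routable on the menu paths within the capacities. The division of $d_{sr}$ among its paths may depend on the whole matrix. Let $\mathrm{OPT}_k$ be the least possible cost $\sum_e c_ex_e$.

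**VPN Design with Dynamic Routing.** This is the same problem with every path on the menu. Its optimal cost is $\mathrm{OPT}_\infty$.

The case $k=1$ is the problem of [14], in the form to which that paper reduces it by splitting each demand into unit senders and receivers. For larger integral thresholds our results apply after this splitting, so that every pair of unit copies has its own menu.

Let $\gamma_k(n)$ be the supremum of $\mathrm{OPT}_k/\mathrm{OPT}_\infty$ over instances with $|S|+|R|\le n$ and $\mathrm{OPT}_\infty>0$. It is known that $\gamma_1(n)=\Theta(\log n)$ [6, 11].

### *Our Results*

1. We show that $\gamma_2(n)=O(\sqrt{\log n}\,(\log\log n)^{12})$. Our solution never splits the traffic of a pair. Given the matrix, a greedy procedure computes one bit per receiver, and that bit selects the path.

2. We show that $\gamma_k(n)=\Omega((\log n)^{1/k})$, with a constant independent of $k$. So the first result is tight up to its $\log\log n$ factors.

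3. We turn integrality gaps for uniform sparsest cut into lower bounds on $\gamma_k$. With the instances of the preprint [22], we obtain $\gamma_k(n)=\Omega\big(\sqrt{\log n}/(k^2(\log\log n)^5)\big)$ for infinitely many $n$. Only this consequence depends on [22].

Thus the exponent of $\log n$ in the worst-case gap falls from 1 to 1/2 when a second path is allowed, and it stays at 1/2 for every larger constant number of paths.

### *Related Work*

The traffic model is due to Fingerhut et al. [10] and Duffield et al. [8]. Approximation algorithms for $\mathrm{OPT}_1$ appear in [12, 13, 14]. Chekuri [6] asked how much dynamic routing can save, and the closest work to ours is the answer of Goyal, Olver and Shepherd [11]. Tree embeddings [9] bound the saving by $O(\log n)$, and [11] gives a matching example on expanders. That lower bound persists if each pair may use arbitrarily many paths in *fixed* proportions. Our improvement therefore comes from choosing late. Other intermediate models have been studied, such as affine routing [25], but we know of no earlier $o(\log n)$ bound for menus of constant size.

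Fixed menus with adaptive rates are called *semi-oblivious* routings. Hajiaghayi et al. [15] and Zuzic et al. [27] studied them for congestion in a network of given capacities. The former prove an $\Omega(\log n/\log\log n)$ lower bound for polynomially many paths. The latter obtain polylogarithmic ratios with about logarithmically many paths, and show that constantly many paths lose a polynomial factor. In our problem the capacities are designed along with the menus.

Our proofs draw on several known ideas. The construction is a geometric relative of Pinsker's concentrators [24], analyzed in the manner of two-choice hashing [3, 23]. Its main lemma is akin to the expander flows of Arora, Rao and Vazirani [2] and their small-set versions [1]. We prove it with a cut-matching game [17, 18] and the classical principle that entropy limits the speed of a reversible random walk (see [4, 5, 21]).

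### *Organization*

Section 2 reduces the problem to one with a single sink. Section 3 builds the two-path network from a Mixing Lemma, which is proved in Section 4. Section 5 contains the lower bounds.

## 2. CONCENTRATORS AND CORES

Logarithms are to base 2, and $\ell(\cdot,\cdot)$ is shortest-path distance under $c$. By symmetry we assume $|S|\le|R|$, and we put $M=|S|$. In Sections 2–4 we contract the edges of cost zero, since capacity on them is free.

A *point* is an object located at a vertex. For a set $D$ of points and $X\subseteq V$, we write $X\cap D$ for the points located in $X$, and $\delta(X)$ for the edges leaving $X$. We will often use the following identity, valid for every $f:V\to[0,\infty)$:

$$\sum_{e=ab}x_e\,|f(a)-f(b)|=\int_0^\infty x\big(\delta(\{f>\theta\})\big)\,d\theta. \tag{2.1}$$

Given a *hub* vertex $t$ and an integer $m\ge1$, call $x$ a *$(D,m)$-concentrator* if

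$$x(\delta(X))\ge\min\{|X\cap D|,\,m\}\qquad\text{for all }X\subseteq V\setminus\{t\}. \tag{2.2}$$

This property is preserved when $D$ shrinks or $m$ decreases. Our first lemma uses the averaging argument of [14, Lemma 3.4].

**LEMMA 2.1.** *There is a hub $t$ with $\sum_{s\in S}\ell(s,t)\le2\,\mathrm{OPT}_\infty$ for which some $(R,M)$-concentrator has cost at most $3\,\mathrm{OPT}_\infty$.*

PROOF. Fix a set $R'$ of $M$ receivers. The matrix equal to $1/M$ on $S\times R'$ is valid, so $\sum_{s\in S,r\in R'}\ell(s,r)\le M\cdot\mathrm{OPT}_\infty$. Averaging $\ell(s,s')\le\ell(s,r)+\ell(s',r)$ over $r\in R'$ gives $\sum_{s,s'}\ell(s,s')\le2M\cdot\mathrm{OPT}_\infty$. Hence the location of some sender can serve as $t$.

To an optimal dynamic solution, add one unit of capacity along a shortest path from each sender to $t$. Given $X\not\ni t$, match $\min\{|X\cap R|,M\}$ receivers in $X$ to distinct senders. Each pair whose sender is outside $X$ needs a unit of the original capacity on $\delta(X)$. Each sender inside $X$ contributes a unit of the added capacity. □

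The next lemma finds a cheap tree, the *core*, that is not too far from the points. It is a version of the usual filtering and region-growing arguments (compare [9, 13]). We need the logarithm to depend only on $m$ and to affect only the distances to the core.

**LEMMA 2.2 (Core Lemma).** *If a $(D,m)$-concentrator $x$ has cost $Z$, then some tree $T$ containing $t$ satisfies*

$$m\,c(T)\le8Z\qquad\text{and}\qquad\sum_{j\in D}\ell(j,T)\le32\log(2m)\,Z.$$

PROOF. Let $\rho_j$ be the least radius for which the closed ball around $j$ contains $t$ or at least $m$ points of $D$. We first bound $\sum_j\rho_j$.

Put $z_j(v)=(\rho_j/2-\ell(v,j))^+$. At any vertex $v$, fewer than $m$ of these numbers are positive. Indeed, if $j$ has the largest radius among the points concerned, they all lie at distance less than $\rho_j$ from $j$. With $p=\log(2m)$, every edge $e=ab$ therefore has $\|z(a)-z(b)\|_p\le(2m)^{1/p}c_e=2c_e$.

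For non-negative vectors define $\Phi(z)_j=z_j^p/\|z\|_p^{p-1}$, with $\Phi(0)=0$. By Hölder's inequality, the derivative of $\Phi$ in a direction $h$ has 1-norm at most $p\|h\|_p+(p-1)\|h\|_p$. So $g(v)=\Phi(z(v))$ satisfies $\|g(a)-g(b)\|_1\le4p\,c_e$. Each level set $\{g_j>\theta\}$ omits $t$ and has fewer than $m$ points. Now (2.1) and (2.2) give

$$4pZ\ \ge\ \sum_j\sum_{i\in D}g_j(i)\ =\ \sum_{i\in D}\|z(i)\|_p\ \ge\ \frac12\sum_{i\in D}\rho_i.$$

Make $t$ a *center*. Scan $D$ in order of increasing radius, making $j$ a center if all existing centers are more than $4\rho_j$ away. Every $j$ ends within $4\rho_j$ of a center, so any tree through the centers satisfies the second bound. Also, a center $j\in D$ is more than $4\rho_j$ from every other center.

For $\tau>0$, join two centers if their distance is less than $\tau$. The cost of a minimum spanning tree on the centers is the integral over $\tau$ of the number of components that omit $t$. Call such a component $C$ *good* if $\tau>2\rho_j$ for some $j\in C$. Any other is a singleton $\{j\}$ with $\tau\le2\rho_j$, and this singleton remains a component until $\tau=4\rho_j$. So good components account for at least half of the integral.

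For good $C$, the set $X_C=\{v:\ell(v,C)<\tau/2\}$ omits $t$ and contains at least $m$ points. Thus $x(\delta(X_C))\ge m$. If an edge $e=ab$ has $a\in X_C$ and $b\notin X_C$, then the center nearest to $a$ belongs to $C$. Writing $\sigma$ for its distance from $a$, we have $2\sigma<\tau\le2\sigma+2c_e$. Counting both endpoints of each edge, $\int\sum_Cx(\delta(X_C))\,d\tau\le4Z$. The spanning tree therefore costs at most $8Z/m$. Replace its edges by shortest paths and remove cycles to obtain $T$. □

## 3. TWO PATHS PER PAIR

By the Core Lemma, the only expensive part of a single-path solution is the trip from the receivers to the core, which may cost $\log n$ times $\mathrm{OPT}_\infty$. Every receiver reserves a unit of capacity for this trip, although at most $M$ units of traffic are present at once. We let the receivers share capacity, halving the reservation in each of a sequence of stages, until it has fallen by a factor $\sqrt{\log n}$.

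### 3.1 Notation and Preliminaries

Since $n$ is only an upper bound on the number of demands, we may assume that it is large. Put

$$\lambda=\log n,\qquad L=\lceil\log\sqrt\lambda\,\rceil,\qquad\Delta=\lceil\lambda^2\rceil,\qquad N=\Delta^{2(L+1)},$$

and note that $\log N=O(\log^2\lambda)$. Take $t$ and $x$ from Lemma 2.1, and let $Z$ be the cost of $x$. Each sender gets one unit of capacity on a shortest path to $t$. Capacities installed for different purposes always add.

It now suffices to give every receiver two walks to $t$. The menu of $(s,r)$ consists of the path of $s$ followed by either walk of $r$ in reverse, with cycles removed. Under a valid matrix, receiver $r$ has *load* $d_r=\sum_sd_{sr}\le1$, and the loads sum to at most $M$.

If $M<N$, apply the Core Lemma to $(R,M)$. Install capacity $M$ on the tree and one unit on a shortest path from each receiver to the tree. This single-path solution costs $O(\log^2\lambda)\,\mathrm{OPT}_\infty$, so we assume from now on that $M\ge N$.

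We next gather the receivers into *groups* of exactly $N$. This is the deterministic form [16] of the redistribution step of [14]. Apply the Core Lemma to $(R,N)$ and move every receiver to the nearest vertex of the resulting tree. Working from the leaves towards $t$, form as many groups as possible at each vertex and pass the remaining receivers to its parent. Receivers left over at $t$ have completed their walks.

Let $y_e$ count the traversals of $e$ in this process, and install the capacities $y$. Fewer than $N$ receivers are passed along each tree edge, so $y$ costs $O(\log N)Z$. Let $D$ be the set of groups, each viewed as a point. For $X\not\ni t$ we have $N|X\cap D|\le|X\cap R|+y(\delta(X))$, and hence

$$(x+y)(\delta(X))\ge\min\{N|X\cap D|,\,M\}.$$

Set $m=\lceil M/N\rceil\le 2M/N$. Then $x'=2(x+y)/N$ is a $(D,m)$-concentrator, and its cost $Z'$ satisfies

$$NZ'=O(\log^2\lambda)\,Z. \tag{3.1}$$

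Finally, apply the Core Lemma to $x'$. Since $2m\le n$, we get a tree $T$ with

$$m\,c(T)\le8Z',\qquad\sum_{u\in D}\ell(u,T)\le32\lambda Z'. \tag{3.2}$$

Let $\ell_T(u,v)=\min\{\ell(u,v),\ \ell(u,T)+\ell(v,T)\}$ be the distance after contracting $T$. The following lemma supplies one stage of the network.

**LEMMA 3.1 (Mixing Lemma).** *Let $K$ be a power of 2 with $2\le K\le2\sqrt\lambda$. There are a set $Y\subseteq D$ and permutations $\pi_1,\dots,\pi_\Delta$ of $D\setminus Y$ with the following properties.*

*(a) The moves are short:*

$$\sum_{u\in Y}\ell(u,T)+\frac1\Delta\sum_{\alpha=1}^\Delta\sum_{u\notin Y}\ell_T(u,\pi_\alpha(u))=O(\log^8\lambda)\,(\sqrt\lambda+K^2)\,Z'.$$

*(b) Define $(Pf)(u)=\frac1\Delta\sum_\alpha f(\pi_\alpha(u))$ for $u\notin Y$, and $(Pf)(u)=0$ for $u\in Y$. Then every $f:D\to[0,1]$ with $\|f\|_1\le Km$ satisfies $\|Pf\|_2^2\le8\|f\|_1/K$.*

Observe that $P$ never increases the 2-norm.

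### 3.2 The Network TWOPATHVPN

P1. For $i=1,\dots,L$, apply the Mixing Lemma with $K=2^i$, obtaining $Y_i$, permutations $\pi_{i,\alpha}$, and an operator $P_i$. Set $Y_{L+1}=D$.

P2. Create a *link* $(i,u,\alpha)$ for every $1\le i\le L+1$, $u\in D$ and $\alpha\in[\Delta]$. If $u\notin Y_i$ and $\ell(u,\pi_{i,\alpha}(u))=\ell_T(u,\pi_{i,\alpha}(u))$, the link is a shortest path from $u$ to the group $\pi_{i,\alpha}(u)$. Otherwise it is an *exit*, a shortest path from $u$ to $T$.

P3. Give each link of stage $i$ the *size* $N/(2^{i-1}\Delta)$, and install $16(L+1)^2$ times its size along it. Install capacity $M$ on $T$.

P4. A *seed* $\omega\in[\Delta]^{L+1}$ determines a *route* from any group. In stage $i$, the route takes the link numbered $\omega_i$ out of its current group. After its first exit it follows $T$ to $t$. In each group, assign the $N$ ordered pairs of seeds bijectively to the $N$ receivers. A receiver walks to its group and then along the route of either of its seeds.

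**THEOREM 3.2.** *For every instance with at most $n$ unit senders and receivers,*

$$\mathrm{OPT}_2=O\big(\sqrt{\log n}\,(\log\log n)^{12}\big)\cdot\mathrm{OPT}_\infty.$$

*This bound is attained by a solution in which any valid matrix can be routed in polynomial time, with each pair using just one of its two paths.*

The theorem follows from the next three lemmas. For a set $F$ of links, let $b(F)$ be its total size. Say that $F$ *blocks* a receiver if both of the receiver's routes use a link of $F$.

**LEMMA 3.3.** *Under any valid matrix, the receivers blocked by $F$ have total load at most $8(L+1)\,b(F)$.*

PROOF. The total load is at most $M$, so we may assume $b(F)\le M\le Nm$. Let $f_i(u)$ be the fraction of indices $\alpha$ with $(i,u,\alpha)\in F$. Then

$$b(F)=N\sum_i\|f_i\|_1/2^{i-1},$$

and in particular $\|f_i\|_1\le2^{i-1}m$.

Let $p(u)$ be the probability that the route from $u$ with a uniformly random seed uses a link of $F$. A union bound over the stages gives $p\le\sum_iP_1\cdots P_{i-1}f_i$ pointwise. The $i$th summand has squared 2-norm at most $8\|f_i\|_1/2^{i-1}$. This is immediate for $i=1$, and for $i\ge2$ it follows from property (b) of $P_{i-1}$.

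Each group contains every pair of seeds exactly once. So the number of blocked receivers is

$$N\|p\|_2^2\le N(L+1)\sum_i8\|f_i\|_1/2^{i-1}=8(L+1)\,b(F).$$

Each of them has load at most 1. □

**LEMMA 3.4.** *Given a valid matrix, one can choose in polynomial time one route for each grouped receiver so that all capacities are respected.*

PROOF. Start with $F$ equal to the set of all links, which blocks every grouped receiver. The two routes of a receiver contain at most $2(L+1)$ links. By Lemma 3.3 and averaging, a nonempty $F$ contains a link $e$ such that the blocked receivers with $e$ on one of their routes have total load at most $16(L+1)^2b(e)$. Delete such a link from $F$, and repeat until $F$ is empty. When a receiver stops being blocked, assign it a route that avoids the current $F$.

If the route assigned to $r$ contains $e$, then $r$ was still blocked just before $e$ was deleted. So the load on $e$ is at most $16(L+1)^2b(e)$. The tree $T$ carries at most $M$, and the walks to the groups have their own capacity. □

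**LEMMA 3.5.** *The capacities installed have total cost $O(\sqrt\lambda\log^{12}\lambda)\,\mathrm{OPT}_\infty$.*

PROOF. A link $(i,u,\alpha)$ with $u\notin Y_i$ has length at most $\ell_T(u,\pi_{i,\alpha}(u))$, whether or not it is an exit. By property (a), stages $1$ to $L$ cost

$$O(L^2)\sum_{i=1}^L\frac N{2^{i-1}}\,O(\log^8\lambda)(\sqrt\lambda+4^i)Z'=O(\sqrt\lambda\log^{10}\lambda)\,NZ',$$

because $2^L\le2\sqrt\lambda$. By (3.2) and $2^L\ge\sqrt\lambda$, stage $L+1$ costs $O(L^2\sqrt\lambda)NZ'$, and the tree costs $M\,c(T)\le8NZ'$. The paths of the senders and the capacities $y$ cost $O(\log^2\lambda)\,\mathrm{OPT}_\infty$. Now apply (3.1). □

## 4. PROOF OF THE MIXING LEMMA

We need a short random step that leaves every set of at most

$$q=K^2m$$

groups with good probability. The concentrator guarantees only capacity $m$ around such a set, which suggests a loss of $K^2$. Replacing flows that depend on the set by a single random step loses $\sqrt\lambda$. For Theorem 3.2 these two losses must add rather than multiply. We therefore first handle sets of size at most $m$, at cost $\sqrt\lambda$. We then show that $O(\log K)$ further flows, each of cost $O(K^2)$, handle the sizes up to $q$.

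### 4.1 Kernels That Cross Partitions

In this subsection, $U\subseteq D$ is a set of $\nu\ge60q$ groups, none located at $t$. The edges have arbitrary lengths $w_e>0$, with distances $\ell_w$, and we put $Z_w=\sum_ex'_ew_e>0$.

A *kernel* on $U$ is a symmetric doubly stochastic matrix $W$. Its *length* is $\sum_{u,v}W(u,v)\ell_w(u,v)$. We write $W(C,C')=\sum_{u\in C,v\in C'}W(u,v)$. The *crossing* of a partition $\Pi$ of $U$ under $W$ is

$$\frac1\nu\sum_{C\in\Pi}W(C,U\setminus C).$$

The crossing of a common refinement is at most the sum of the individual crossings. Let $\eta_0=1/20000$.

**LEMMA 4.1.** *There is a kernel $W$ of length at most $\sqrt{\ln\nu}\,Z_w$ with the following property. Every partition that places at least $\nu/5$ points in cells of size at most $m$ has crossing greater than $\eta_0$.*

PROOF. We work in the component of the support of $x'$ that contains $t$. By (2.2), it contains all of $U$. Give edge $e$ the conductance $\kappa_e=Z_wx'_e/(\nu w_e)$, and let $\mathcal L$ be the resulting Laplacian. Let $B$ be $\mathcal L$ plus the diagonal matrix that counts the points of $U$ at each vertex. Then $B$ is positive definite, and its inverse has positive entries by the maximum principle.

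For $u\in U$, let $\mathbf 1_u$ be the indicator of its vertex, and put $h_u=B^{-1}\mathbf 1_u$. Since $B$ maps the all-ones vector to $\sum_u\mathbf 1_u$, we have $\sum_uh_u(a)=1$ at every vertex $a$. Thus $W(u,v)=h_u(v)$ is a kernel, and

$$\mathcal Lh_u=\mathbf 1_u-\sum_{v\in U}W(u,v)\mathbf 1_v. \tag{4.1}$$

*Length.* Taking the inner product of (4.1) with $\ell_w(u,\cdot)$ gives

$$\sum_vW(u,v)\ell_w(u,v)\le\sum_{e=ab}\kappa_ew_e|h_u(a)-h_u(b)|.$$

For $e=ab$, let $I_e=\sum_u(h_u(a)-h_u(b))(\ln h_u(a)-\ln h_u(b))$. Positive numbers satisfy $(\xi-\zeta)(\ln\xi-\ln\zeta)\ge2(\xi-\zeta)^2/(\xi+\zeta)$. With Cauchy–Schwarz this gives $\sum_u|h_u(a)-h_u(b)|\le\sqrt{I_e}$. By (4.1) again,

$$\sum_e\kappa_eI_e=\sum_u\langle\ln h_u,\mathcal Lh_u\rangle=\sum_u\Big(\ln W(u,u)-\sum_vW(u,v)\ln W(u,v)\Big)\le\nu\ln\nu.$$

Since $\sum_e\kappa_ew_e^2\le Z_w^2/\nu$, the length of $W$ is at most

$$\sum_e\kappa_ew_e\sqrt{I_e}\le\sqrt{Z_w^2/\nu}\cdot\sqrt{\nu\ln\nu}=\sqrt{\ln\nu}\,Z_w.$$

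*Crossing.* Suppose that a partition as in the statement has crossing $\eta\le\eta_0$. For each cell $C$ put $g_C=\sum_{u\in C}h_u$. These functions are non-negative and sum to 1 at every vertex. From $\langle g_C,Bg_C\rangle=\sum_{u\in C}g_C(u)=W(C,C)$ we obtain

$$\sum_C\Big(\langle g_C,\mathcal Lg_C\rangle+\sum_{v\in U}\big(\mathbf 1[v\in C]-g_C(v)\big)^2\Big)=\sum_C\big(|C|-W(C,C)\big)=\eta\nu. \tag{4.2}$$

Hence at most $4\eta\nu$ points $v$ have $g_C(v)\le1/2$ for their own cell $C$. Also, at most three cells have $g_C(t)>1/4$. Call a point $v$ in a cell $C$ *typical* if $|C|\le m$, $g_C(v)>1/2$ and $g_C(t)\le1/4$. There are at least $\nu/5-4\eta\nu-3m\ge\nu/10$ typical points.

If $C$ has typical points, then for $1/16<\theta<1/4$ the set $\{g_C^2>\theta\}$ contains them all and omits $t$. So (2.1) and (2.2) yield

$$\sum_{e=ab}x'_e\sum_C|g_C(a)^2-g_C(b)^2|\ge\frac3{16}\cdot\frac\nu{10}.$$

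Each vector $g(a)=(g_C(a))_C$ has 2-norm at most 1, so the inner sum is at most $2\|g(a)-g(b)\|_2$. By Cauchy–Schwarz and (4.2), the left side is at most

$$2\Big(\sum_e(x'_e)^2/\kappa_e\Big)^{1/2}(\eta\nu)^{1/2}\le2\nu\sqrt\eta.$$

Thus $\eta\ge(3/320)^2>\eta_0$, a contradiction. □

For larger cells we use the theorem of Lovász [19] and Cherkassky [7], in its fractional form. *In an undirected capacitated graph with a set of terminals, there is a feasible flow on paths between distinct terminals such that, for every terminal, the flow ending there equals the minimum cut separating it from the other terminals.*

**LEMMA 4.2.** *For every partition of $U$ into cells of size at most $q$, some kernel of length at most $2K^2Z_w$ gives it crossing 1.*

PROOF. Give $G$ the capacities $K^2x'$. Add a terminal for each cell $C$, joined by a unit edge to each point of $C$. A cut that isolates this terminal along with $X\subseteq V$ has capacity

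$$|C\setminus X|+|X\cap(U\setminus C)|+K^2x'(\delta(X)).$$

Applying (2.2) to the side without $t$ shows that $x'(\delta(X))$ is at least one of the numbers $m$, $|X\cap U|$ and $|U\setminus X|$. In these three cases the cut is at least $q$, $|C|$ and $|U\setminus C|$, respectively. All three are at least $|C|$.

The Lovász–Cherkassky flow therefore saturates every added edge with ends of paths. Let $H(u,v)$ be the flow on paths whose end edges are those of $u$ and $v$. Then $H$ is a kernel that vanishes within each cell. Its length is at most twice the $w$-cost of the flow in $G$. □

Put $J=12\log K+1$ and $\beta=\eta_0/J^2$.

**LEMMA 4.3.** *There is a kernel $A$ of length at most $(\sqrt\lambda+2K^2)Z_w$ under which every partition into cells of size at most $q$ has crossing greater than $\beta$.*

PROOF. Let $H_0$ be the kernel of Lemma 4.1. In round $i=1,2,\dots$, look for a partition $\Pi_i$ into cells of size at most $q$ whose crossing is at most $\eta_0/J$ under each of $H_0,\dots,H_{i-1}$. If there is one, let $H_i$ be its kernel from Lemma 4.2. If the search fails in some round $i\le J$, the average of $H_0,\dots,H_{i-1}$ is the required kernel.

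Suppose instead that $\Pi_1,\dots,\Pi_J$ all exist. Let $\Sigma_i$ be the common refinement of $\Pi_i,\dots,\Pi_J$. Fix $i<J$, and let $U_0$ be the set of points whose cell in $\Sigma_i$ is more than half of their cell in $\Sigma_{i+1}$. The kernel $H_i$ moves every point out of its cell in $\Sigma_i$. So mass that starts in $U_0$ and stays in its cell of $\Sigma_{i+1}$ must land outside $U_0$. The crossing of $\Sigma_{i+1}$ under $H_i$ is at most $\eta_0$, and therefore

$$|U_0|-\eta_0\nu\le\nu-|U_0|.$$

Hence at least a third of the points have their cell size at least halved in passing from $\Sigma_{i+1}$ to $\Sigma_i$.

Over the $J-1$ refinements, a point is halved at least $(J-1)/3$ times on average, and never more than $J-1$ times. So at least a fifth of the points are halved at least $(J-1)/6=2\log K$ times. Their cells in $\Sigma_1$ have size at most $q/K^2=m$. But $\Sigma_1$ has crossing at most $\eta_0$ under $H_0$, contrary to Lemma 4.1. □

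Call a kernel $A'$ on a set $U'$ *expanding* if $A'(C,U'\setminus C)\ge\beta|C|/4$ for all $C\subseteq U'$ with $|C|\le q$.

**LEMMA 4.4.** *Some $U'\subseteq U$ with $|U'|\ge\beta\nu/2$ carries an expanding kernel of length at most $(\sqrt\lambda+2K^2)Z_w$.*

PROOF. Take $A$ from Lemma 4.3 and start with $U'=U$. While some $C\subseteq U'$ with $|C|\le q$ has $A(C,U'\setminus C)<\beta|C|/4$, remove it. The removed sets and the remaining singletons form a partition of crossing at most $\beta/2+|U'|/\nu$. So $|U'|\ge\beta\nu/2$. Restrict $A$ to $U'$ and put the missing mass on the diagonal. □

### 4.2 From Kernels to Permutations

Lemma 4.4 only counts groups, whereas the cost of placing a group in $Y$ is its distance from the core. We therefore sort the groups by this distance.

**LEMMA 4.5.** *There are $Y\subseteq D$ and an expanding kernel $A$ on $D\setminus Y$ with*

$$\sum_{u\in Y}\ell(u,T)+\sum_{u,v}A(u,v)\ell_T(u,v)=O(\log^3\lambda)(\sqrt\lambda+K^2)Z'.$$

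PROOF. Call $\ell(v,T)$ the *depth* of $v$. Groups of depth zero go into $Y$. For each integer $i$, let $U_i$ consist of the groups with depth in $[2^i,2^{i+1})$. We consider only the nonempty classes, and let $I$ be their number.

For class $i$, set $w_e=c_e$ if $e$ has an endpoint with depth in the band $[2^{i-1},2^{i+2})$, and $w_e=c_e/I$ otherwise. Write $Z_i$ for the resulting $Z_w$. A vertex lies in at most three bands, so $\sum_iZ_i\le7Z'$.

A path from $U_i$ either stays in the band, where $w=c$, or has $w$-length at least $2^{i-1}$. For $u,v\in U_i$ this gives

$$\ell_T(u,v)\le\min\{\ell(u,v),2^{i+2}\}\le8\,\ell_w(u,v),\qquad\ell_w(u,t)\ge2^{i-1}.$$

Applying (2.1) to $\ell_w(\cdot,t)$ then shows that $Z_i\ge2^{i-1}\min\{|U_i|,m\}$.

Apply Lemma 4.4 to $U_i$, remove the set it returns, and repeat on the remainder. Stop as soon as the remainder $U_i^*$ has fewer than $60q$ points or at most $|U_i|/\lambda$ points, and add it to $Y$. The number of rounds is at most $\lceil(2/\beta)\ln\lambda\rceil=O(\log^3\lambda)$. Let $A$ be the block-diagonal matrix formed by all the kernels obtained, over all classes. It is expanding, and its $\ell_T$-length obeys the stated bound.

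It remains to bound the depths in $Y$. If $|U_i^*|<60q$, then $|U_i^*|\le60K^2\min\{|U_i|,m\}$, so its total depth is at most $240K^2Z_i$. Otherwise its total depth is at most $2/\lambda$ times that of $U_i$. By (3.2), classes of the second kind contribute at most $64Z'$ in all. □

PROOF OF LEMMA 3.1. Take $Y$ and $A$ from Lemma 4.5. If $Y=D$ we are done. Otherwise let $Q$ be the average of $A$ and the identity, and put $\phi=\beta/8$. We analyze powers of $Q$ by truncation, as in [20].

If $g\ge0$ is supported on at most $q$ points, summing over the level sets of $g^2$ and using Cauchy–Schwarz gives

$$\phi\|g\|_2^2\le\sum_{\{u,v\}}Q(u,v)|g(u)^2-g(v)^2|\le\sqrt{\langle g,g-Qg\rangle}\cdot\sqrt2\,\|g\|_2.$$

The eigenvalues of $Q$ lie in $[0,1]$, so $\|Qg\|_2^2\le\langle g,Qg\rangle\le(1-\phi^2/2)\|g\|_2^2$.

Let $f$ be as in (b). Its values on $Y$ do not affect $Pf$, so we may take it to be a nonzero function on $D\setminus Y$. Put $\theta=\|f\|_1/q\le1/K$ and $g_j=(Q^jf-\theta)^+$. By Markov's inequality each $g_j$ is supported on at most $q$ points. Also $g_{j+1}\le Qg_j$ pointwise, and $\|g_0\|_2^2\le\|f\|_1$. For $\tau=\lceil2\phi^{-2}\ln K\rceil=O(\log^5\lambda)$ we get $\|g_\tau\|_2^2\le\|f\|_1/K$.

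Since $Q^\tau f\le\theta+g_\tau$, we have $\|Q^\tau f\|_2^2\le\theta\|f\|_1+\|Q^\tau f\|_2\|g_\tau\|_2$. It follows that

$$\|Q^\tau f\|_2^2\le2\theta\|f\|_1+\|g_\tau\|_2^2\le3\|f\|_1/K. \tag{4.3}$$

By the triangle inequality, the $\ell_T$-length of $Q^\tau$ is at most $\tau$ times that of $A$.

By Birkhoff's theorem, $Q^\tau$ is the expectation of a random permutation matrix. Let $P$ be the average of $\Delta$ independent samples. We use the matrix Hoeffding inequality [26, Theorem 1.3], applied to symmetric dilations. It says that the average of $\Delta$ independent mean-zero square matrices, of order at most $n$ and norm at most 2, has norm exceeding $\varepsilon$ with probability at most $2ne^{-\Delta\varepsilon^2/32}$.

As $\Delta\ge\lambda^2$, $K\le2\sqrt\lambda$ and $n$ is large, we have $\|P-Q^\tau\|^2\le1/K$ with probability at least $3/4$. With probability at least $1/2$, the $\ell_T$-length of $P$ is at most twice that of $Q^\tau$. Fix a sample with both properties. The second gives (a). The first, with (4.3), gives

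$$\|Pf\|_2^2\le6\|f\|_1/K+2\|f\|_2^2/K\le8\|f\|_1/K,$$

which is (b). □

## 5. LOWER BOUNDS

The construction pays $\sqrt{\log n}$ for two separate reasons. Two choices allow only limited sharing of capacity, and the random step of Lemma 4.1 is longer than the flows it replaces. Each reason has a corresponding lower bound.

Both examples have $\nu$ vertices, one receiver at each vertex, and $M\le\nu$ senders at a common vertex $t$. They share the following dynamic solution, whose form comes from [11].

**LEMMA 5.1.** *Suppose $x(\delta(X))\ge\min\{|X|,|V\setminus X|\}$ for all $X\subseteq V$, and let $B$ be any set of $M$ vertices. Then $\mathrm{OPT}_\infty\le\sum_ec_ex_e+\sum_{v\in B}\ell(v,t)$.*

PROOF. Add to $x$ one unit of capacity on a shortest path from each vertex of $B$ to $t$. Given the receivers' loads, spread their total evenly over $B$. Each vertex then has net supply in $[-1,1]$, so $x$ carries this flow by the max-flow min-cut theorem. Continue from $B$ to $t$, and decompose the flow into paths. Since all senders are at $t$, these paths route the matrix. □

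### 5.1 Expanders

**THEOREM 5.2.** *For all $k\ge1$ and all sufficiently large $n$, $\gamma_k(n)=\Omega((\log n)^{1/k})$, with an absolute constant.*

PROOF. Let $G$ be a 3-regular expander with unit costs on $\nu$ vertices, where $n/3\le\nu\le n/2$. Let $M=\lceil\nu/\log\nu\rceil$. The diameter is $O(\log\nu)$, so Lemma 5.1 gives $\mathrm{OPT}_\infty=O(\nu)$.

Put $\theta=(M/\nu)^{1/k}$, so that $1/\theta\ge\frac12(\log\nu)^{1/k}$. If $\theta>1/2$ there is nothing to prove. Otherwise let $\rho=\lfloor\frac1{10}\log\nu\rfloor$ and $h=\lfloor\nu/(2M)\rfloor$. A ball of radius $2\rho$ has at most $3\nu^{1/5}$ vertices. We can therefore greedily give each sender $h$ receivers of its own, more than $2\rho$ from each other and from $t$.

Fix a $k$-path solution with capacities $x$. *Mark* each edge independently with probability $2\theta/\rho$. Call a pair $(s,r)$ *caught* if every path on its menu has a marked edge among its first $\rho$ edges, counted from $r$.

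Let $r$ be one of the receivers given to $s$. A single path has such an edge with probability at least $1-e^{-2\theta}\ge\theta$. These events are increasing, so by Harris's inequality the pair is caught with probability at least $\theta^k=M/\nu$. For the $h$ receivers of one sender, the events depend on disjoint sets of edges. Hence each sender has a caught receiver of its own with probability at least $1-e^{-hM/\nu}\ge1/5$.

Send one unit from each such sender to one of these receivers. The matrix is valid, and all its traffic must use marked edges. Taking expectations,

$$\frac{2\theta}\rho\sum_ex_e\ge\frac M5.$$

Thus $\mathrm{OPT}_k\ge M\rho/(10\theta)=\Omega(\nu/\theta)$. □

**COROLLARY 5.3.** *$\Omega(\sqrt{\log n})\le\gamma_2(n)\le O(\sqrt{\log n}\,(\log\log n)^{12})$.*

### 5.2 Sparsest Cut Gap Instances

The Goemans–Linial relaxation of uniform sparsest cut has *gap at least $g$* on a $\nu$-vertex instance with capacities $x$ if the following holds. The sparsest cut value is positive, and there are vectors $z_v$ such that $\ell(u,v)=\|z_u-z_v\|_2^2$ satisfies the triangle inequality and

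$$\frac{\sum_{\{u,v\}}x_{uv}\ell(u,v)}{\sum_{\{u,v\}}\ell(u,v)}\le\frac1g\,\min_{\emptyset\ne X\subsetneq V}\frac{x(\delta(X))}{|X|\,|V\setminus X|}.$$

**THEOREM 5.4.** *If some $\nu$-vertex instance has gap at least $g\ge10$, then $\gamma_k(2\nu)=\Omega\big(g/(k\log g)^2\big)$ for every $k\ge1$.*

PROOF. Scale $\ell$ to have average 1 over all $\nu^2$ ordered pairs, and scale $x$ so that the minimum above is $2/\nu$. Then $x$ meets the hypothesis of Lemma 5.1, and $\sum x_{uv}\ell(u,v)\le\nu/g$.

Every ball $B$ of radius $1/4$ has at most $4\nu/g$ vertices. To see this, let $f=\ell(\cdot,B)$. Since $\ell(u,v)\le f(u)+f(v)+1/2$, we have $\sum_vf(v)\ge\nu/4$. Each level set $X=\{f>\theta\}$ has $x(\delta(X))\ge\min\{|X|,|B|\}\ge|X||B|/\nu$. So (2.1) gives $\nu/g\ge|B|/4$. In particular, $g\le4\nu$.

Take the complete graph with costs $\ell$, and let $M=\lceil\nu/g\rceil\le5\nu/g$. Choose $t$ with $\sum_v\ell(v,t)\le\nu$. Lemma 5.1, applied to the $M$ vertices nearest to $t$, gives $\mathrm{OPT}_\infty\le6\nu/g$.

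We next partition $V$ at random. Project the vectors onto a standard Gaussian vector, and cut the line into intervals of length $1/4$ with a uniformly random offset. This separates $u$ and $v$ with probability at most $4\sqrt{\ell(u,v)}$. If $\ell(u,v)>1/4$, they stay together only when a standard normal variable is less than $1/2$ in absolute value, which has probability below $1/2$.

Take the common refinement of $J=\lceil\log g\rceil$ independent partitions of this kind. The cell $C(r)$ of a vertex $r$ has expected size at most $4\nu/g+\nu/g\le5M$. Put $\tau=(32kJ)^{-2}$. A vertex within distance $\tau$ of $r$ lies outside $C(r)$ with probability at most $1/(8k)$.

Fix a $k$-path solution. Call a pair $(s,r)$ *trapped* if $|C(r)|\le20M$ and, on every path of its menu, the edges with an endpoint in $C(r)$ have total cost at least $\tau/2$.

At least $\nu/2$ receivers have $\ell(r,t)>1/4$. Fix one, and follow a menu path starting from $r$. Weight each edge by the part of its length that falls in the first $\tau$ units of the path. The weights sum to $\tau$, and an edge of positive weight starts within distance $\tau$ of $r$. By Markov's inequality, the edges starting outside $C(r)$ have weight above $\tau/2$ with probability at most $1/(4k)$. Also, $|C(r)|>20M$ with probability at most $1/4$. So every pair involving $r$ is trapped with probability at least $1/2$. Fix a partition that traps at least $M\nu/4$ pairs.

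For a cell $C$ with $|C|\le20M$, the matrix equal to $1/(20M)$ on $S\times C$ is valid. To route it, the solution must spend at least $\tau/(40M)$ on edges touching $C$ for each trapped pair with $r\in C$. An edge touches at most two cells, so

$$\mathrm{OPT}_k\ge\frac12\cdot\frac\tau{40M}\cdot\frac{M\nu}4=\frac{\tau\nu}{320}.$$

Dividing by $6\nu/g$ proves the theorem. □

The preprint [22] constructs, for infinitely many $\nu$, uniform sparsest cut instances with non-negative capacities and gap $\Omega(\sqrt{\log\nu}/(\log\log\nu)^3)$. This gives the following.

**COROLLARY 5.5 (using [22]).** *For infinitely many $n$ and all $k\ge1$,*

$$\gamma_k(n)=\Omega\!\left(\frac{\sqrt{\log n}}{k^2(\log\log n)^5}\right).$$

*For these $n$ and every fixed $k\ge2$, therefore, $\gamma_k(n)=(\log n)^{1/2+o(1)}$.*

## 6. CONCLUSIONS

For unit thresholds, a second path per pair reduces the worst-case gap to dynamic routing from $\log n$ to its square root, up to powers of $\log\log n$. Three questions remain.

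- Is $\gamma_2(n)=\Theta(\sqrt{\log n})$? We have not tried to optimize the exponent 12.
- Can such a network be found in polynomial time? Our proof starts from an optimal dynamic solution and searches for sparse small cuts in Lemmas 4.3 and 4.4. We have no efficient algorithm for either task.
- Does the upper bound hold for arbitrary thresholds if all the unit copies of a pair must share the same two paths?
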